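# A Root Law for the Worst-Case Manipulability of Maximally Random Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a citizens' assembly are drawn from a pool of volunteers, subject to quotas on features that the volunteers report themselves. De Azevedo and Gölz propose drawing uniformly among all panels that meet the quotas. They show that, for rich pools and a fixed panel size $k$, the gain from misreporting vanishes at the optimal rate in the pool size $n$. We ask how this gain depends on the panel size.

Fix at least two features and a sufficiently small richness parameter, and consider large panels drawn from much larger pools. We prove that a coalition making up a small fraction $\rho$ of the pool gains, in the worst case, a $\Theta(\rho^{1/\gamma})$ fraction of the seats, whenever this amounts to at least one seat and at most one seat per coalition member. The exponent $\gamma$ is an explicit invariant of the features. For two features, it is the smaller of their numbers of values, and a single liar gains $\Theta(\min\{1,k^\gamma/n\})$ in the worst case. For three features with $m$ values each, it is exponential in $m$. On sufficiently large pools, the same lower bound holds for every anonymous algorithm that is consistent under withdrawals and approximately proportional on representative pools. If either property is dropped, the optimal rate $O(k/n)$ is attainable.

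## 1 Introduction

A citizens' assembly owes its standing to the way it is chosen. Organizers invite random residents, collect those who agree in a *pool*, and draw a *panel* by lot, subject to quotas on features such as age, region, and education [9]. Since volunteers report their own features, a volunteer or an organized group may lie to improve their chances. Flanigan, Liang, Procaccia, and Wang [11] showed that widely used selection algorithms are highly vulnerable to such lies.

De Azevedo and Gölz [5] recently proposed the algorithm MaxEntropy, which gives the same probability to every panel that meets the quotas. One of their arguments for it is its resistance to manipulation. Roughly, a pool is *$\kappa$-rich* if the quotas can be met using only kinds of volunteers that each make up a $\kappa$ fraction of the pool. They prove that nobody in such a pool is selected with probability above $k/(\kappa^k n)$. For fixed $k$, this is the optimal rate in $n$. But the bound is vacuous unless the pool is exponentially larger than the panel.

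We therefore ask: *How many seats can liars take from MaxEntropy when the panel is large, and could an algorithm with the same virtues concede fewer?*

One might expect the factor $\kappa^{-k}$ to be an artifact of the proof, so that the truth is $O(k/n)$. A small example shows otherwise. Take two features with values $1,\dots,5$, a panel of size $100$, and a quota of exactly $20$ for each value. The pool has $m$ members of each of the nine types
$$(1,1),\ (2,2),\ (3,3),\ (4,4),\ (5,5),\qquad (1,2),\ (2,3),\ (3,4),\ (4,5).$$
The quotas force $20$ seats for each of the first five types and none for the others. Now one further volunteer, whose true type is $(1,2)$, reports $(5,1)$. There are $m^4\binom{m}{19}^5$ panels with her and $\binom{m}{20}^5$ without her, so her odds of selection exceed $20^5/m$. Even in a pool of nine million, her lie raises her chance from zero to more than $76\%$.

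The liar's report lets four large groups onto the panel. Since MaxEntropy counts panels, it credits her with every way of choosing her four companions. We show that this mechanism determines the worst case.

### 1.1 Our Techniques and Results

A *trade* replaces some panel members by equally many others without changing the count of any feature value. The *leverage* $\gamma$ of a set of features is the largest number of people that a minimal trade brings in, per incoming person of one given type. In the example, one liar brings in five people, herself included.

Our main result (Theorem 3.1) determines the worst-case number of seats that a coalition of size $c$ gains on $\kappa$-rich instances, for any fixed set of at least two features. For a small constant $\kappa$, large $k$, and $k,c$ at most a small constant times $n$, this number has order
$$\min\Big\{c,\ \ \frac{c\,k^\gamma}{n},\ \ k\Big(\frac cn\Big)^{1/\gamma}\Big\},$$
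up to an additive constant. We call this the *root law*, after its last term. The theorem also gives the tight dependence on $\kappa$ and on the slack in the quotas. The upper bound comes from a switching argument: every panel with too many members of a rare type is one short exchange away from a much more numerous family of panels.

The leverage grows quickly (Proposition 3.5).

| Features | Leverage $\gamma$ |
|---|---|
| two, with $m_1$ and $m_2$ values | $\min\{m_1,m_2\}$ |
| three, with $m$ values each | $2^{\Theta(m)}$, and at least $2^m-1$ |
| $r$ binary features | $r^{(1/2+o(1))r}$ |

For fixed features, we also replace the factor $\kappa^{-k}$ in the bound of [5] by a polynomial in $k$. If the features are unrestricted, the root becomes a logarithm, and an exponential factor in that bound is necessary (Section 4).

Next, we show that other natural algorithms cannot escape the root law (Section 5). MaxEntropy is *consistent*: when volunteers withdraw, the new lottery is the old one conditioned on not selecting them. It is also *proportional*: in a pool that mirrors the quotas, everyone receives a constant fraction of an equal chance. On sufficiently large pools, every anonymous algorithm with these two properties obeys our lower bound. So does every anonymous algorithm that corrects for multiplicative self-selection using only the pool and the quotas.

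Finally, a reweighting of MaxEntropy keeps consistency and has manipulability $O(k/n)$ for fixed features and $\kappa$ (Section 6). Among consistency, proportionality, and optimal manipulability, an anonymous algorithm can thus have any two, but not all three.

One case remains open. For two features, our bounds match without the additive constant. For three or more, they match only when the coalition can gain at least a constant number of seats. For a single liar, we then place the exponent of $k$ between $\gamma$ and an integral variant $\bar\gamma$, without determining it exactly.

### 1.2 Related Work

The closest work is that of de Azevedo and Gölz [5]. Their theorem treats $k$ as a constant and is consistent with ours. The manipulation model and the richness assumption come from Flanigan et al. [11]. In a continuous relaxation, they show that the LexiMin and Nash objectives of [9] are arbitrarily manipulable, that norm-minimizing objectives are not, and that no algorithm improves on the order $k/n$. Baharav and Flanigan [2] study the trade-off between manipulability and the smallest selection probability. Lower bounds in this line of work use pools in which two types must be seated in equal numbers, and our construction extends this device to arbitrary trades. End-to-end fairness and the multiplicative model of opting in were brought to sortition by Flanigan et al. [10]. See [12] for a recent survey.

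Our tools come from integer programming. Primitive trades form the Graver basis [13] of the quota matrix, and Diaconis and Sturmfels [7] use such moves to sample contingency tables. Leverage is a variant of the circuit imbalance measures surveyed in [8], and our use of circuits follows the proximity argument of Cook et al. [4]. The expressive power of three-way tables is known from De Loera and Onn [6], and our bound for binary features rests on a theorem of Alon and Vũ [1]. Counting by switchings is standard for random graphs [16]. Consistency is Luce's choice axiom [15], and the cancellation of multiplicative opt-in rates is the classical justification for raking in surveys [14].

## 2 Preliminaries

**Sortition.** There are at least two features, each with at least two values. A *type* specifies one value for each feature, and we view it as a $0/1$ vector indexed by feature-value pairs. Let $\mathcal T$ be the set of all types, let $T=|\mathcal T|$, and let $A$ be the matrix whose columns are the types.

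An *instance* consists of a pool of $n$ members, $n_w$ of whom have type $w$, a panel size $k$, and vectors of quotas $\ell\le u$. The quotas are *tight* if $\ell=u$. A *composition* is a vector $x\in\mathbb N^{\mathcal T}$ whose entries sum to $k$. It is *compliant* if $\ell\le Ax\le u$, and *feasible* if in addition $x_w\le n_w$ for all $w$. A *panel* is a set of pool members whose composition is feasible.

A selection algorithm is *anonymous* if it draws a composition $x$ from a distribution that depends only on the type counts, $k$, and the quotas, and then fills the seats of each type uniformly at random. A member $i$ of type $w$ then has selection probability $\pi(i)=\mathbb E[x_w]/n_w\le k/n_w$. MaxEntropy is the anonymous algorithm that draws a feasible $x$ with probability proportional to $\prod_w\binom{n_w}{x_w}$.

**Manipulation.** The members of a *coalition* $C$ of size $c\geq 1$ may report arbitrary types, which changes the selection probabilities from $\pi$ to $\tilde\pi$. The coalition's *gain* is $\sum_{i\in C}(\tilde\pi(i)-\pi(i))$. Section 3.2 relates the gain to the three measures used in [5, 11].

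For $\kappa>0$ and an integer $s\ge0$, an instance is *$(\kappa,s)$-rich* if there is a composition $x^0$ such that

1. $n_w\ge\kappa n+k$ whenever $x^0_w>0$, and
2. $\ell\le\max\{Ax^0-s,0\}$ and $u\ge\min\{Ax^0+s,k\}$, coordinatewise.

Thus $s$ measures the slack in the quotas, and $s=0$ gives the $\kappa$-rich instances of [5]. If $c\le\kappa n/2$, every manipulation of a $(\kappa,s)$-rich instance is $(\kappa/2,s)$-rich.

**Trades.** For a vector $z$ whose entries sum to zero, write $z=z^+-z^-$ for its positive and negative parts, and let $\deg z$ be the sum of the entries of $z^+$. Write $z\sqsubseteq y$ if $z^+\le y^+$ and $z^-\le y^-$.

A *trade* is a nonzero $z\in\mathbb Z^{\mathcal T}$ with $Az=0$. It is *primitive* if no other trade $z'$ satisfies $z'\sqsubseteq z$. It is a *circuit* if its entries are coprime and its support is inclusion-minimal among trades. Every circuit is primitive. We use two standard facts [13, 17]; see also [18, Ch. 4].

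- **(D1)** There are finitely many primitive trades. Every trade $y$ is a sum $\sum_z\mu_z z$ of primitive trades, with positive integers $\mu_z$ such that $\mu_z z\sqsubseteq y$.
- **(D2)** Every trade $y$ is a sum $\sum_z\mu_z z$ of at most $T$ circuits, with positive reals $\mu_z$ such that $\mu_z z\sqsubseteq y$.

The *leverage* and the *integral leverage* of the features are
$$\gamma=\max\Big\{\frac{\deg z}{z_t}: z\text{ a circuit},\ z_t>0\Big\},\qquad \bar\gamma=\max\Big\{\frac{\deg z}{z_t}: z\text{ primitive},\ z_t>0\Big\}.$$
Replacing types $(1,1),(2,2)$ by $(1,2),(2,1)$, with all other features held fixed, is a circuit. Hence $2\le\gamma\le\bar\gamma$.

Throughout, $K\ge1$ denotes a constant that depends only on the features and may change from line to line.

## 3 MaxEntropy: A Root Law for Fixed Features

Write $h=k/\kappa$ and $\sigma=s+1$, and define
$$\Psi_1(c)=\frac{ch}{n}\Big(\frac h\sigma\Big)^{\gamma-1},\qquad \Psi_2(c)=h\Big(\frac cn\Big)^{1/\gamma},$$
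$$\Psi(c)=\min\{\Psi_1(c),\Psi_2(c)\},\qquad \Phi(c)=\min\{c,\,k,\,\Psi(c)\}.$$
For comparison, always using the composition $x^0$ gives any $c$ members of a rich pool at most $ch/n$ seats in expectation. If $c\le n$ and $\sigma\le k$, then $ch/n\le\Psi(c)$.

**Theorem 3.1 (Root law).** *Fix at least two features. There are constants $K,\varepsilon>0$, depending only on the features, such that the following holds whenever $\kappa\le\varepsilon$, $\sigma\le\varepsilon k$, and $k,c\le\varepsilon\kappa n$. Let $\mathrm{Gain}^*$ be the largest gain of a coalition of size $c$ under MaxEntropy, over all $(\kappa,s)$-rich instances with pool size $n$ and panel size $k$. Then*
$$\Phi(c)/K\ \le\ \mathrm{Gain}^*\ \le\ K\,\Phi(c)+K.$$
*For exactly two features, $\mathrm{Gain}^*\le K\,\Phi(c)$.*

### 3.1 Bounding Seats by Exchanging Panel Members

We first show that a compliant composition can be moved toward any other by a short exchange. The two compositions may have different feature counts, so the exchange need not be a trade. Its size is nevertheless controlled by the leverage. The proof is in Appendix A.1.

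**Lemma 3.2.** *There is an integer $D\ge1$, depending only on the features, with the following property. Let $x,x'$ be compliant compositions, and let $t$ be a type with $j=x_t-x'_t>0$. Then there is an integer vector $z\sqsubseteq x-x'$, with entries summing to zero and $z_t\ge1$, such that*

1. *$x-z$ is compliant;*
2. *$\deg z\le D$, and $x_w\ge j/D$ whenever $z_w>0$; and*
3. *$\deg z\le\bar\gamma z_t$, and moreover $\deg z\le\gamma z_t$ if $j\ge D$.*

Next, we compare the weights of $x$ and $x-z$. For use in Section 6, we allow a parameter $\beta\in(0,1]$ and draw a feasible $x$ with probability proportional to
$$\omega(x)=\prod_w\binom{n_w}{x_w}(x_w!)^{1-\beta}.$$
MaxEntropy is the case $\beta=1$. Raising $x_w$ from $i-1$ to $i$ multiplies this product by
$$\frac{n_w-i+1}{i^\beta}.\tag{1}$$

**Lemma 3.3.** *Consider a $(\kappa,s)$-rich instance with $\sigma\le k$, and a type $t$ with $x^0_t=0$. Set*
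$$B_\lambda(j)=\frac{n_t}{\kappa^\lambda n}\left[\frac kj\Big(\frac{k}{\max\{j,\sigma\}}\Big)^{\lambda-1}\right]^\beta .$$
*For every feasible $x$ with $x_t\ge1$, there is an integer vector $z$ with $\deg z\le D$ and $z_t\ge1$ such that $x-z$ is feasible and*
$$\omega(x)\le K\,B_\lambda(x_t)^{z_t}\,\omega(x-z).\tag{2}$$
*This holds for $\lambda=\bar\gamma$, and also for $\lambda=\gamma$ if $x_t\ge D$. Furthermore, if $B_{\bar\gamma}(j)\le U/j$ for all $j\ge1$, then $\mathbb E[x_t]\le KU$.*

*Proof.* We use the slack to build a target $x'$ that avoids removing members of types other than $t$ that hold few seats. Let $b=\lfloor s/(2T^2)\rfloor$, and choose a type $w^*$ with $x^0_{w^*}\ge k/T$. Set $x'_t=0$ and
$$x'_w=\max\{x^0_w,\min\{x_w,b\}\}\quad\text{for } w\notin\{t,w^*\},$$
and choose $x'_{w^*}$ so that the entries sum to $k$. Compared with $x^0$, at most $Tb\le s/(2T)$ seats have moved. Hence $x'_{w^*}\ge k/(2T)\ge b$, and $x'$ is compliant. The construction has two further properties.

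- If $x'_w>x_w$, then $x^0_w>0$, so $n_w\ge\kappa n+k$.
- If $x_w>x'_w$ and $w\ne t$, then $x_w\ge b+1\ge\sigma/(2T^2)$.

Take $z$ from Lemma 3.2, and write $a=z_t$ and $d=\deg z$. By the first property, $x-z$ is feasible. Let $m=\max\{x_t,\sigma\}$. By the second property and Lemma 3.2, every $w\ne t$ with $z_w>0$ has $x_w\ge m/K$.

Pass from $x-z$ to $x$ one unit at a time, using (1). When a type $w$ is raised to the count $i$, we have $i\ge x_w-z_w+1\ge x_w/z_w\ge x_w/D$. So each of the $a$ steps raising $t$ contributes at most $Kn_t/x_t^\beta$, and each of the other $d-a$ raising steps contributes at most $Kn/m^\beta$. Each of the $d$ lowering steps contributes at most $k^\beta/(\kappa n)$. Therefore
$$\frac{\omega(x)}{\omega(x-z)}\le K\left[\frac{n_t}{\kappa n}\Big(\frac k{x_t}\Big)^\beta\right]^a\left[\frac1\kappa\Big(\frac km\Big)^\beta\right]^{d-a}.$$
The second bracket is at least $1$, and $d-a\le(\lambda-1)a$. This proves (2).

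For the last claim, assign one such vector to each $x$, and let $E_z$ be the event that the random composition is assigned $z$. Multiplying (2) by $x_t^{z_t}$ and summing over $x\in E_z$ gives $\mathbb E[x_t^{z_t}\mathbf 1_{E_z}]\le KU^{z_t}$, since $x\mapsto x-z$ is injective. By Jensen's inequality, $\mathbb E[x_t\mathbf 1_{E_z}]\le KU$. Now sum over the at most $(2D+1)^T$ possible vectors $z$. ∎

**Proposition 3.4.** *Run MaxEntropy on a $(\kappa,s)$-rich instance with $\sigma\le k$.*

1. *Any $c$ pool members hold at most $K\Psi(c)+K$ seats in expectation.*
2. *Every selection probability is at most $K\frac hn\big(\frac h\sigma\big)^{\bar\gamma-1}$.*

*Proof.* A member whose type is in the support of $x^0$ has probability at most $h/n$. Such members satisfy the second claim and contribute at most $ch/n\le\Psi(c)$ to the first. Now fix a type $t$ with $x^0_t=0$ and $n_t\geq 1$.

The second claim follows from Lemma 3.3 with $\beta=1$ and $U=\frac{n_th}{n}(h/\sigma)^{\bar\gamma-1}$.

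For the first claim, note that for $\beta=1$,
$$B_\gamma(j)=\min\big\{\Psi_1(n_t)/j,\ (\Psi_2(n_t)/j)^\gamma\big\}.$$
Let $j_0=\max\{D,K'\Psi(n_t)\}$ for a constant $K'\ge1$. If $x_t\ge j_0$, then $B_\gamma(x_t)\le1/K'$, so (2) gives $\omega(x)\le(K/K')\,\omega(x-z)$. Each composition arises as $x-z$ for at most $(2D+1)^T$ choices of $x$, and $z_t\le D$. Choosing $K'=2K(2D+1)^T$, we obtain
$$\mathbb P[x_t\ge j]\le\tfrac12\,\mathbb P[x_t\ge j-D]\qquad\text{for all } j\ge j_0.$$
Thus $\mathbb P[x_t\ge j_0+iD]\le2^{-i-1}$ for all integers $i\ge0$, and $\mathbb E[x_t]\le j_0+D\le K\Psi(n_t)+K$.

If $c_t$ of the $c$ members have type $t$, they hold $(c_t/n_t)\,\mathbb E[x_t]$ seats in expectation. Since $\Psi(y)/y$ is nonincreasing and $\Psi$ is increasing, this is at most $K\Psi(c)+K$. Summing over the types completes the proof. ∎

*Proof of the upper bounds in Theorem 3.1.* The manipulated instance is $(\kappa/2,s)$-rich, and halving $\kappa$ changes $\Psi$ by a constant factor. The gain is at most the coalition's expected number of seats in that instance, which is at most $\min\{c,k,K\Psi(c)+K\}$.

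For two features, $\bar\gamma=\gamma$ by Proposition 3.5 below. If $\Psi(c)\ge1$, the additive constant can be absorbed. If $\Psi(c)<1$, then $\Psi(c)=\Psi_1(c)$, because $\Psi_1=\Psi_2^\gamma/\sigma^{\gamma-1}$. In this case, Proposition 3.4(2) bounds the coalition's seats by $K\Psi_1(c)$. ∎

### 3.2 Attaining the Bound

We generalize the example from the introduction. Fix a circuit $z$ and a type $t$ attaining the leverage, and write $a=z_t$ and $d=\deg z=\gamma a$. Let
$$R=\{w:z_w<0\},\qquad L=\{w\ne t:z_w>0\}.$$
The set $L$ is nonempty because $\gamma>1$. Since $z$ has minimal support, the types in $R\cup L$ are linearly independent. Let $x^0$ spread $k$ seats as evenly as possible over $R$. The types in $L$ will be plentiful in the pool, but can take many seats only in the company of type $t$.

*Proof of the lower bound in Theorem 3.1.* We choose constants $K_0,\eta,K_1$ in this order, and then take $\varepsilon\le\eta$ sufficiently small. Write $\Phi=\Phi(c)$ and $J=\max\{\sigma,\eta\Phi\}$, so that $1\le J\le\eta k$.

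**The instance.** The quotas are $\ell=\max\{Ax^0-s,0\}$ and $u=\min\{Ax^0+s,k\}$. The reported pool has $\lceil2\kappa n\rceil$ members of each type in $R$, and
$$n_t=\big\lceil\max\{c,\ 4aJ,\ K_1n(J/h)^\gamma\}\big\rceil$$
members of type $t$. The remaining members are spread evenly over $L$. Since $J/h\le\kappa$, for small $\varepsilon$ each type in $L$ has at least $n/(2T)\ge2k$ members.

The coalition consists of $c$ of the members who report $t$. Their true type is a fixed $w_0\in L$. The truthful instance is $(\kappa,s)$-rich.

**Type $t$ wins many seats.** Let $x$ be feasible for the reported pool, with $x_t\le J$. The vector $y=x-x^0-(x_t/a)z$ is supported on $R\cup L$ and satisfies $\|Ay\|_\infty\le s$. By linear independence, $\|y\|_\infty\le Ks$. Hence both $x$ and $x+z$ are within $K_0J$ of $x^0$ in every coordinate, for a constant $K_0\ge d$.

Set $\eta=1/(2T(K_0+1))$. Then both vectors give at least $k/(2T)$ seats to each type in $R$, at most $K_0J\leq k$ seats to each type in $L$, and at most $2aJ\le n_t/2$ seats to $t$. In particular, $x+z$ is feasible. By (1),
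$$\frac{\omega(x+z)}{\omega(x)}\ge\frac1K\Big(\frac{n_t}J\Big)^a\Big(\frac nJ\Big)^{d-a}\Big(\frac{k}{\kappa n}\Big)^d=\frac1K\left[\frac{n_t}n\Big(\frac hJ\Big)^\gamma\right]^a\ge2,$$
provided that $K_1$ is large enough. Since $x\mapsto x+z$ is injective, $\mathbb P[x_t\le J]\le1/2$. Thus $\mathbb E[x_t]\ge J/2$.

**The coalition's gain.** After misreporting, the coalition expects at least
$$\frac{cJ}{2n_t}\ \ge\ \frac1K\min\Big\{J,\ c,\ \frac{ch}n\Big(\frac hJ\Big)^{\gamma-1}\Big\}\ \ge\ \frac\Phi K\tag{3}$$
seats. For the last step, consider the third term of the minimum. If $J=\sigma$, it equals $\Psi_1(c)$. Otherwise $J\le\Psi_2(c)$, and the term is at least $J\ge\eta\Phi$.

If truthful, the coalition expects at most $2Tck/n=2T\kappa\cdot ch/n$ seats. Our assumptions give $ch/n\le\Phi$, so this is at most $2T\varepsilon\Phi$. For small $\varepsilon$, that is at most half of the bound in (3). ∎

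**The standard measures.** Internal manipulability is the largest increase in the probability of one coalition member, and external manipulability is the largest decrease in that of an outsider [5, 11]. On $\kappa$-rich instances with $c\le\kappa n/2$, Proposition 3.4(2) bounds both by $K(k/\kappa)^{\bar\gamma}/n$. For $c=1$, internal manipulability equals the gain. In the range of Theorem 3.1, it can therefore be as large as $\min\{1,(k/\kappa)^\gamma/n\}/K$.

Composition manipulability is the largest increase in the expected seats of those who truly have a given feature value. Under tight quotas, it is at most the coalition's expected seats after misreporting. Our instance with $s=0$ attains this, for any value that $w_0$ has and $t$ lacks. So, for tight quotas, Theorem 3.1 also holds for composition manipulability.

### 3.3 The Size of the Exponent

The next proposition is proved in Appendix A.2.

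**Proposition 3.5.**

1. *For two features with $m_1$ and $m_2$ values, $\gamma=\bar\gamma=\min\{m_1,m_2\}$.*
2. *For three features with $m$ values each, $2^m-1\le\gamma\le\bar\gamma\le m^6\,3^{3m/2}$.*
3. *For $r$ binary features, both $\gamma$ and $\bar\gamma$ are $r^{(1/2+o(1))r}$.*

Thus a binary feature paired with any second feature gives a square-root law. Three features with four values each already give at least a fifteenth root.

## 4 Unrestricted Features: A Logarithmic Law

The constants in Section 3 depend on the features. We now let the features vary and obtain bounds with absolute constants.

**Theorem 4.1.** *Let $\Lambda=\log_2(n/c)$, and consider MaxEntropy.*

1. *For any features, any $\kappa$-rich instance, and $c\le\kappa n/2$, the gain is at most $\min\{c,\ k\log_2(4/\kappa)/\Lambda\}$.*
2. *Suppose that $c,k\le n/100$ and $k\ge128\Lambda$. Then there is a $\frac15$-rich instance with tight quotas and at most $2\log_2\Lambda+4$ binary features in which a coalition of size $c$ gains at least $\min\{c/4,\ k/(512\Lambda)\}$.*

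*Proof.* **Upper bound.** As in [5], the manipulated instance has at least $(\kappa n/2)^k/k!$ panels, namely those with composition $x^0$. On the other hand, summing over all sets $P$ of $k$ pool members,
$$\sum_P(n/c)^{|P\cap C|}\le\frac{(c\cdot n/c+n)^k}{k!}=\frac{(2n)^k}{k!}.$$
Hence $\mathbb E[(n/c)^{|P\cap C|}]\le(4/\kappa)^k$, and Jensen's inequality gives the claim.

**Lower bound.** Let $M=2^p$ be the power of two in $[\Lambda,2\Lambda)$. We use types $w_1,w_2$ and $e_i,e'_i$ for $0\le i\le p$. We specify each binary feature by the set of these types that answer "yes". With $S=\{w_1,e_0,\dots,e_p\}$, the $2p+2$ features are
$$S,\qquad (S\setminus\{e_i\})\cup\{e'_i\}\ \ (0\le i\le p),\qquad (S\setminus\{e_i\})\cup\{e'_0,\dots,e'_{i-1}\}\ \ (1\le i\le p).$$
A vector $z$ supported on these types satisfies $Az=0$ exactly if
$$z(e'_i)=z(e_i),\qquad z(e_i)=\sum_{l<i}z(e'_l)\ \ (i\ge1),\qquad z(w_1)=z(w_2)=-\sum_iz(e_i).$$
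The solutions are the multiples of the vector $z$ with $z(e_0)=1$, $z(e_i)=2^{i-1}$ for $i\geq 1$, and $z(w_1)=z(w_2)=-M$. In particular, the listed types are distinct, and $\deg z=2M$.

Let $x^0$ split the $k$ seats evenly between $w_1$ and $w_2$, and impose the tight quotas $Ax^0$. Set $m=\lfloor n/(4M)\rfloor\ge n/(8M)$. In the reported pool, type $e_0$ consists of the coalition, whose true type is $e'_0$. Every other type with $z_w>0$ has $mz_w$ members. The rest of the pool is split evenly between $w_1$ and $w_2$, each of which then has between $n/5+k$ and $n/2$ members.

The truthful instance is $\frac15$-rich. It contains nobody of type $e_0$, so its only feasible composition is $x^0$, and the coalition gets no seats. After misreporting, the feasible compositions have the form $x^0+jz$, where $j$ is the coalition's number of seats.

Let $J=\min\{\lceil c/2\rceil,\lfloor k/(64M)\rfloor\}\ge1$. For $1\le j\le J$, we have $j\le m/2$, and both $w_1$ and $w_2$ keep at least $k/4$ seats. By (1),
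$$\frac{\omega(x^0+jz)}{\omega(x^0+(j-1)z)}\ge\frac c{2j}\Big(\frac m{2j}\Big)^{2M-1}\Big(\frac k{2n}\Big)^{2M}=\frac cm\Big(\frac{mk}{4jn}\Big)^{2M}\ge\frac cn\,4^M\ge2.$$
So the coalition wins at least $J$ seats with probability at least $1/2$. Finally, $J/2\ge\min\{c/4,\ k/(512\Lambda)\}$. ∎

Take $c=1$ and $n=\lfloor2^{k/128}\rfloor$ for large $k$. With $O(\log k)$ binary features, a single liar is then selected with constant probability from an exponentially large pool. So a bound of the kind given in [5], valid for all features, must contain a factor exponential in $k$.

## 5 Theoretical Properties behind the Root Law

We return to fixed features and show that two attractive properties of MaxEntropy force the root law.

### 5.1 Consistency and Proportionality

**Definition 5.1.** An algorithm is *consistent* if, for fixed $k$ and quotas, its distribution on a sub-pool $N'$ of a pool $N$ equals its distribution on $N$ conditioned on the panel lying in $N'$, whenever this event has positive probability.

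Under a consistent algorithm, the withdrawal of a volunteer who was not selected gives no reason to draw again.

**Definition 5.2.** For $\delta\in(0,1]$, an algorithm is *$\delta$-proportional* if the following holds for every panel size $k$, composition $x^*$, and integer $m\ge1$. On the pool with type counts $mx^*$ and tight quotas $Ax^*$, every member is selected with probability at least $\delta k/n$.

This requirement is mild. Such a pool splits into $m$ panels of the same composition, so exactly equal chances are available.

**Proposition 5.3.** *MaxEntropy is consistent. It is $\frac1{G+1}$-proportional, where $G$ is the number of primitive trades.*

*Proof.* Consistency holds because a conditioned uniform distribution is uniform.

For proportionality, we may assume $m\ge2$. Since all compositions sum to $k$, the weight $\omega(x)$ is proportional to $\prod_wb_w(x_w)$, where $b_w(i)=\binom{mx^*_w}{i}(m-1)^{-i}$. The ratio
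$$\frac{b_w(i)}{b_w(i-1)}=\frac{mx^*_w-i+1}{(m-1)\,i}$$
is at least $x^*_w/i$ for $i\le x^*_w$, and less than $1$ for $i>x^*_w$. So moving a coordinate toward $x^*$ never decreases the product.

Fix a type $t$. For each feasible $x$ with $x_t<x^*_t$, (D1) gives a primitive trade $z\sqsubseteq x^*-x$ with $z_t>0$. Then $x+z$ is feasible and $\omega(x+z)\ge\omega(x)\,x^*_t/(x_t+1)$. Hence $(x_t+z_t)\,\omega(x+z)\ge x^*_t\,\omega(x)$. Summing over these $x$ yields
$$G\,\mathbb E[x_t]\ge x^*_t\,\mathbb P[x_t<x^*_t].$$
Adding the inequality $\mathbb E[x_t]\ge x^*_t\,\mathbb P[x_t\ge x^*_t]$ gives $\mathbb E[x_t]\ge x^*_t/(G+1)$, as required. ∎

### 5.2 End-to-End Fairness

These two properties imply a form of fairness toward the population from which the pool is recruited. Consider a population whose type shares are $x^*/k$ for a composition $x^*$, and the tight quotas $Ax^*$. Following [10], a person of type $w$ opts in with a probability $q_w>0$ that is a product of one factor per feature. Equivalently, $q_w=e^{\langle\theta,w\rangle}$ for some vector $\theta$. The pool consists of $n$ independent volunteers, each having type $w$ with probability proportional to $x^*_wq_w$. Only the ratios of the $q_w$ matter.

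**Definition 5.4.** An anonymous algorithm is *$\delta$-end-to-end fair* if $\liminf_{n\to\infty}\mathbb E[x_w]\ge\delta x^*_w$ for all $k$, $x^*$, $q$, and $w$. The expectation is over both the pool and the panel, and a pool containing no panel contributes zero.

This is a weak, large-pool version of the notion in [10]. Note that an anonymous algorithm sees only the pool and the quotas, and not $q$.

**Proposition 5.5.** *Every anonymous, consistent, $\delta$-proportional algorithm is $\delta$-end-to-end fair.*

*Proof.* Fix $x^*$. Let $N^0$ be the pool with exactly $k$ members of each type in the support of $x^*$. Let $\phi(x)$ be the probability, on $N^0$, of any one panel with composition $x$.

Consider a larger pool with the same set of types. By anonymity, its panel lies in $N^0$ with positive probability. By consistency, it therefore draws each compliant $x$ on these types with probability proportional to $\phi(x)\prod_w\binom{n_w}{x_w}$. If $n\to\infty$ and $n_w/n\to\nu_w>0$, this distribution converges to the one proportional to $\phi(x)\prod_w\nu_w^{x_w}/x_w!$.

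The factor $\prod_wq_w^{x_w}=e^{\langle\theta,Ax^*\rangle}$ is the same for all compliant $x$. So the limit for $\nu_w\propto x^*_wq_w$ equals the limit for $\nu=x^*/k$. The latter is the limit along the pools $mx^*$, on which $\mathbb E[x_w]\ge\delta x^*_w$. The law of large numbers and bounded convergence complete the proof. ∎

**Theorem 5.6.** *Fix at least two features. There are constants $K,\varepsilon>0$ with the following property. Consider an anonymous, $\delta$-end-to-end fair algorithm, and let $\kappa\le\varepsilon\delta$ and $k\ge1/\varepsilon$. For all sufficiently large $n$ and all $c\le\varepsilon\kappa n$, there is a $\kappa$-rich instance with tight quotas in which a coalition of size $c$ gains at least $\delta\,\Phi(c)/K$, where $\Phi$ is taken with $s=0$.*

The idea is that the manipulated pool of Section 3.2 resembles an honest pool from a population in which type $t$ is far more common.

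*Proof.* Take $z,t,a,d,R,L,x^0$, and $\eta$ from Section 3.2, and write $\Phi=\Phi(c)$. Set $J=\max\{1,\lfloor\eta\Phi\rfloor\}$, so that $\eta\Phi/2\le J\le\eta k$. The composition $x^*=x^0+Jz$ has entries of order $k$ on $R$ and of order $J$ on $L\cup\{t\}$.

Since the types in $R\cup L$ are linearly independent, we can choose $\theta$ such that $x^*_wq_w=4T\kappa$ on $R$ and $x^*_wq_w=1$ on $L$. A common rescaling would make the $q_w$ probabilities without affecting the pool. From $Az=0$ we get $\prod_wq_w^{z_w}=1$. Taking products over the support of $z$, we find
$$(x^*_tq_t)^a\,(4T\kappa)^{-d}=\prod_w(x^*_w)^{z_w}\le K(J/k)^d.$$
Hence $x^*_tq_t\le K(J/h)^\gamma$.

For small $\varepsilon$, every $x^*_wq_w$ is at most $1$, so their sum lies in $[1,T]$. The expected share of the pool is thus at least $4\kappa$ for each type in $R$, at least $1/T$ for each type in $L$, and at most $K(J/h)^\gamma$ for $t$.

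With probability tending to $1$, all type counts are within a factor $2$ of their means. By end-to-end fairness, for large $n$ there is such a pool on which type $t$ expects at least $\delta J/2$ seats. Since $J$ takes at most $k$ values, the threshold on $n$ can be chosen independently of $c$.

Regard this pool as the reported one. Let $\min\{c,n_t\}$ of its members of type $t$ be liars whose true type lies in $L$. If $c>n_t$, fill up the coalition with truthful members of a type in $L$. The truthful instance is $\kappa$-rich for large $n$. After misreporting, the coalition expects at least
$$\frac{\delta J}{2}\min\Big\{1,\frac c{n_t}\Big\}\ge\frac\delta K\min\Big\{J,\ \frac{ch}n\Big(\frac hJ\Big)^{\gamma-1}\Big\}\ge\frac{\delta\Phi}K$$
seats, by the same case distinction as in (3). If truthful, it expects at most $2Tck/n\le2T\kappa\Phi\le2T\varepsilon\delta\Phi$ seats. For small $\varepsilon$, this is at most half of the preceding bound. ∎

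Together with Theorem 3.1, this gives a sense in which MaxEntropy is optimal uniformly in $k$. Fix $\delta\le1/(G+1)$, and consider the range of Theorem 5.6. No anonymous, consistent, $\delta$-proportional algorithm improves on the worst-case gain of MaxEntropy by more than a constant factor. This holds for all $c$ in that range if there are two features, and whenever $\Phi(c)\ge1$ in general.

## 6 TemperedMaxEntropy: Restoring Optimal Manipulability

Organizers who fear manipulation most can keep consistency and give up proportionality. Define *TemperedMaxEntropy* to select each panel with probability proportional to
$$\prod_w(x_w!)^{1-1/\bar\gamma},$$
where $x$ is the panel's composition. Raising factorials to a fractional power is the device behind the Conway–Maxwell–Poisson distribution [3]. The type-by-type dynamic program of [5] samples this distribution once each coefficient $\binom{n_w}{i}$ is multiplied by $(i!)^{1-1/\bar\gamma}$.

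**Theorem 6.1.** *TemperedMaxEntropy is anonymous and consistent, and it gives every panel positive probability. On a $\kappa$-rich instance, all its selection probabilities are at most $Kk/(\kappa^{\bar\gamma}n)$. Hence, for fixed features and $\kappa$, every coalition of size $c\le\kappa n/2$ gains $O(ck/n)$, uniformly in $k$.*

*Proof.* The weight of a panel is positive and depends only on its own composition, which gives the first sentence.

Members of types in the support of $x^0$ have probability at most $k/(\kappa n)$. For any other type $t$, apply Lemma 3.3 with $s=0$ and $\beta=1/\bar\gamma$. Then $B_{\bar\gamma}(j)=U/j$ for $U=n_tk/(\kappa^{\bar\gamma}n)$, so $\mathbb E[x_t]/n_t\le Kk/(\kappa^{\bar\gamma}n)$. Applying this bound to the manipulated instance proves the last claim. ∎

**Corollary 6.2.** *Fix at least two features. An anonymous algorithm can have any two of the following properties, but not all three.*

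1. *It is consistent.*
2. *It is $\delta$-proportional for some $\delta>0$.*
3. *For each fixed $\kappa$, a single liar gains $O(k/n)$ on $\kappa$-rich instances with $n\ge2/\kappa$, uniformly in $k$.*

*Proof.* MaxEntropy has the first two properties, and TemperedMaxEntropy has the first and third.

For the last two, minimize the largest selection probability, in the spirit of [11], and break ties by maximum entropy. The maximizer is unique, so this algorithm is anonymous. It gives equal chances on the pools of Definition 5.2. On $\kappa$-rich instances, its probabilities are at most $k/(\kappa n)$, by comparison with always using $x^0$.

Finally, suppose that an algorithm has the first two properties. By Proposition 5.5 and Theorem 5.6, for a small fixed $\kappa$, a single liar can gain $\Omega(k^\gamma/n)$ for every large $k$ and all sufficiently large $n$. Since $\gamma\ge2$, the third property fails. ∎

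## 7 Conclusion

In the worst case, MaxEntropy rewards a rare report for the many other volunteers that it lets onto the panel. The size of this reward is governed by the leverage of the features, which organizers fix before anyone volunteers. Wider quotas reduce the worst-case gain of small coalitions by a factor of order $(s+1)^{\gamma-1}$. Removing the root law altogether requires giving up consistency or proportionality.

Two questions remain. The first is the exact exponent for a single liar with three or more features, which lies between $\gamma$ and $\bar\gamma$. The second is empirical. Our bounds concern worst-case pools, and their constants can be large, so it would be useful to measure how often real pools admit trades of high leverage.

## Appendix A: Deferred Details for Section 3

### A.1 Proof of Lemma 3.2

Let $D$ be the sum of the degrees of all primitive trades, and let $y=x-x'$. Think of $y^+$ as a set of outgoing people and of $y^-$ as a set of incoming people.

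We first give the incoming people fictitious types that balance the outgoing ones. Fix a feature $f$, and note that the numbers $(Ay)_{f,v}$ sum to zero over its values $v$. For each $v$ with $(Ay)_{f,v}<0$, mark $|(Ay)_{f,v}|$ incoming people with value $v$. Give the marked people new values for $f$, using each $v'$ with $(Ay)_{f,v'}>0$ exactly $(Ay)_{f,v'}$ times. Do this for every feature, and let $\hat y$ count the incoming people by fictitious type. Then $A\hat y=Ay^+$.

Suppose that a set $O$ of outgoing people and a set $I$ of incoming people have the same feature counts under the fictitious types. Let $z$ be the vector of type counts of $O$ minus the vector of true type counts of $I$. Then $z\sqsubseteq y$, and the entries of $z$ sum to zero. Passing from $x$ to $x-z$ changes the count of $(f,v)$ by its true count in $I$ minus its fictitious count in $I$. By construction, this difference lies between $0$ and $-(Ay)_{f,v}$. So $A(x-z)$ lies between $Ax$ and $Ax'$ in each coordinate, and $x-z$ is compliant.

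It remains to choose $O$ and $I$. If $\hat y_t>0$, take one outgoing person of type $t$ and one incoming person of fictitious type $t$. Then $\deg z=z_t=1$, and all claims hold.

Otherwise, $y'=y^+-\hat y$ is a trade with $y'_t=j$. Decompose it by (D2) if $j\ge D$, and by (D1) if $j<D$. In either case, some term $\mu z'$ has $z'_t>0$ and $\mu\ge j/D$. Also $\mu\ge1$, either because $j\ge D$ or because $\mu$ is a positive integer.

Hence $z'\sqsubseteq y'$, so $(z')^+\le y^+$ and $(z')^-\le\hat y$. Choose $O$ with type counts $(z')^+$ and $I$ with fictitious type counts $(z')^-$. The resulting $z$ has $z^+=(z')^+$. Its degree therefore satisfies the stated bounds, by the definitions of $D$, $\gamma$, and $\bar\gamma$. Finally, $z_w>0$ implies $x_w\ge y'_w\ge\mu\ge j/D$. ∎

### A.2 Proof of Proposition 3.5

**Two features.** The types are the edges of the complete bipartite graph on the two sets of values. Given a trade, orient its positive edges from left to right and its negative edges from right to left. The trade becomes a nonzero circulation, which contains a directed cycle. So the primitive trades are exactly the cycles with alternating entries $\pm1$, and all of these are circuits. The degree of such a trade is half the length of the cycle, and the longest cycle has length $2\min\{m_1,m_2\}$.

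**Upper bounds.** Let $\Delta$ be the largest absolute value of a minor of $A$. By Cramer's rule, the entries of a circuit are at most $\Delta$ in absolute value, so its degree is at most $T\Delta$. If a primitive trade is not a circuit, all coefficients in its decomposition (D2) are less than $1$. Hence $\bar\gamma\le T^2\Delta$.

For three features with $m$ values each, $T=m^3$, and Hadamard's inequality gives $\Delta\le3^{3m/2}$. For $r$ binary features, $T=2^r$ and $A$ has rank $r+1$, so $\Delta\le(r+1)^{(r+1)/2}$.

**Lower bound for three features.** Consider the types $(i,i,i)$ for $1\le i\le m$, the types $(i+1,i,m)$ and $(i+1,m,i)$ for $1\le i<m$, and the type $(1,m,m)$. Let $z$ be supported on these types. The equations of $Az=0$ for the values $i<m$ of the second and third features say that
$$z_{(i+1,i,m)}=z_{(i+1,m,i)}=-z_{(i,i,i)}.$$
The equations for the first feature then say that
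$$z_{(i+1,i+1,i+1)}=2z_{(i,i,i)},\qquad z_{(1,m,m)}=-z_{(1,1,1)}.$$
The two remaining equations follow from these, because the rows of each feature sum to the all-ones row. So the solutions form a line. The solution with $z_{(1,1,1)}=1$ is a circuit of degree $2^m-1$.

**Lower bound for binary features.** Identify the types with $\{0,1\}^r$, so that trades are integer affine dependencies. Alon and Vũ [1] prove that there are invertible $r\times r$ matrices $Q$ with $0/1$ entries such that $|(Q^{-1})_{ij}|=r^{(1/2+o(1))r}$ for some $i,j$.

The origin and the columns of $Q$ are affinely independent. For large $r$, the $j$-th unit vector is not among them, since $|(Q^{-1})_{ij}|>1$. Adding it therefore creates a single circuit, up to sign. In this circuit, the entry of the $i$-th column of $Q$ is $-(Q^{-1})_{ij}$ times the entry of the unit vector. The degree of a trade is at least the absolute value of each of its entries, so $\gamma\ge|(Q^{-1})_{ij}|$. ∎
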